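# Efficient Exploration Because of a Pessimistic Initialisation: Count-Based Regret Bounds Without the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-based exploration is used in state spaces far larger than the number of training episodes, where the tabular guarantees that motivate it are vacuous. We prove regret bounds that hold in every episodic MDP, finite or countably infinite, with no dependence on the number of states and no realisability assumption. Two quantities replace the number of states: the coverability $\kappa$ of the MDP, and the number $W$ of states that the comparator policy visits. With $A$ actions and $K$ episodes, the minimax regret is $\sqrt{\kappa AWK}$ up to logarithms. We also determine the price of not knowing $W$. Optimistic algorithms such as UCB-H and OPIQ can suffer linear regret even when $\kappa=3$ and $W=2$. Our main algorithm runs in polynomial time. It adds a count bonus to pessimistically initialised $Q$-values and scales the bonus by a learned lower bound on how easily each state can be reached. Its regret over horizon $H$ is $\tilde O(H^2W\sqrt{\kappa AK})$, which improves to $\tilde O(H^2\sqrt{\kappa AWK})$ for large $K$.

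## 1 Introduction

Visitation counts drive both the theory of exploration in reinforcement learning (RL) and much of its practice. The two operate in different regimes. Tabular regret bounds are informative only when there are more episodes than states. Practical agents count images or long hash codes, most of which never recur (Bellemare et al., 2016; Tang et al., 2017).

Rashid et al. (2020) sought a count-based method that both scales and has guarantees. Their algorithm, OPIQ, starts its $Q$-values at zero, and acts and bootstraps with

$$Q^+(s,a)=Q(s,a)+\frac{C}{(N(s,a)+1)^M}.\tag{1}$$

For $M\ge1$ they recover the regret bound of optimistically initialised $Q$-learning (Jin et al., 2018), so a pessimistic initialisation does no harm. That bound still grows with the number of states. We ask what counts can achieve when this number is unlimited.

A small example shows the difficulty. At the start state, one action pays $3/4$. The other switches on a *noisy television* (Burda et al., 2019): it leads to a random screen, at which every action pays $1/2$ on average. There are so many screens that none is likely to repeat. The bonus in (1) gives each new screen the highest possible value, so the agent never stops watching. Sharper confidence intervals cannot help. For all the agent knows, each screen has a secret action that pays $1$, and a valid upper bound on $Q^*$ must allow for this.

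The agent should therefore remain pessimistic about states that it cannot reach again, and be optimistic about untried actions in states that it can. It must learn which states are which. Counts alone do not reveal this, since a screen and the far end of a combination lock are both rarely seen.

Equation (1) keeps optimism outside the $Q$-values, so optimism can be granted to one state at a time. We take $M=1$ and replace $C$ by a multiple of a lower confidence bound on

$$\mu(s):=\max_\pi\Pr{}^\pi(\text{visit }s).$$

Let $\kappa=\sum_s\mu(s)$. The whole television contributes $1$ to $\kappa$, however many screens it has. Against any policy that stays within $W$ states, we prove the following.

1. A polynomial-time variant of OPIQ has regret $\tilde O(H^2W\sqrt{\kappa AK})$, and $\tilde O(H^2\sqrt{\kappa AWK})$ for large $K$ (Theorem 1).
2. With unrestricted computation, regret $\tilde O(\sqrt{\kappa AWK})$ is achievable for every $K$ (Theorem 2).
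3. Valid optimism fails on the example above (Theorem 3).
4. The rate in Theorem 2 is optimal up to logarithms, as is its trade-off between different values of $W$ (Theorem 4).

The comparator may be the optimal policy. Its states are unknown to the agent. If it leaves them with probability $\epsilon$, the bounds increase by $K\epsilon$.

## 2 Background

We consider an MDP with horizon $H$, $A$ actions and a countable state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$. The timestep is thus part of the state, and $\mathcal S_1=\{s_1\}$. Taking action $a$ in $s\in\mathcal S_t$ produces a reward $r$ and a state $s'\in\mathcal S_{t+1}$ from a fixed unknown law. Rewards are nonnegative and sum to at most $1$ along any trajectory from any state. All value functions are zero after step $H$. We write

$$Pv(s,a)=\mathbb E[v(s')\mid s,a],\qquad Tv(s,a)=\mathbb E[r+v(s')\mid s,a].$$

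Let $V^\pi$ be the expected return of $\pi$, and $d^\pi(s)$ the probability that it visits $s$. An agent that plays $\pi_1,\dots,\pi_K$ has

$$\operatorname{Regret}(K,\pi)=\mathbb E\sum_{k=1}^K(V^\pi-V^{\pi_k}).$$

Comparators $\pi$ are deterministic Markov policies. Taking an optimal one gives the usual regret.

The **coverability** is $\kappa=\sum_s\mu(s)$, where $\mu(s)=\max_\pi d^\pi(s)$. The coefficient $C_{\rm cov}$ of Xie et al. (2023) satisfies $C_{\rm cov}\le\kappa A\le HC_{\rm cov}$. We always have $H\le\kappa\le|\mathcal S|$. Attaching fresh random observations to some states leaves $\kappa$ unchanged, although it can make $\mathcal S$ infinite.

For a finite set $G\subseteq\mathcal S$, let $\operatorname{out}(\pi,G)$ be the probability that $\pi$ visits a state outside $G$. Let $d_G^\pi(s)$ be the probability that $\pi$ reaches $s$ with all earlier states in $G$. Both $\kappa$ and $W=|G|$ are totals over the $H$ layers.

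Throughout, $\iota=10\log(2KA)$. The notation $\tilde O$ hides no dependence on $|\mathcal S|$. Our algorithms use states only by testing them for equality.

## 3 Reach-Scaled OPIQ

The agent maintains a weight $w(s)\ge0$ for each state, initially zero. A state is *admitted* if $w(s)>0$. With $B=8H$, we define on admitted states

$$Q^+(s,a)=Q(s,a)+\frac{2B\,w(s)}{N(s,a)+1},\qquad V(s)=\operatorname{clip}_{[0,B]}\max_aQ^+(s,a),\qquad \sigma(s)=\frac{BH\iota}{w(s)}.\tag{2}$$

Every other state keeps its pessimistic initial value $V(s)=0$.

### 3.1 Motivations

**A weight is an exploration budget.** The bonuses paid at $s$ sum to about $Aw(s)$, ignoring $H$ and logarithms. If $w\approx\lambda\mu$ for a parameter $\lambda$, the total over all states is about $\lambda\kappa A$.

**A small budget must be paired with a toll.** A bonus $w/N$ covers a sampling error $1/\sqrt N$ only up to a remainder of order $1/w$. We subtract a multiple of $\sigma(s)$ from the reward, so that the agent cannot accumulate such remainders. The comparator pays this toll too. Its expected payment is about $\sum_{s\in G}d^\pi(s)/(\lambda\mu(s))\le W/\lambda$ per episode. Balancing $\lambda\kappa A$ against $KW/\lambda$ gives the target rate.

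**The weights must be learned while rewards are being collected.** Weights determine where the agent explores, and exploration determines the weights. Using visit frequencies as weights could lose a constant factor at each layer, which compounds over the horizon. We instead estimate the *best* probability of reaching each state by pessimistic planning on held-out data.

**A bonus larger than any return pays for inaccurate weights.** The value cap $B$ is of order $H$, although returns are at most $1$. If the comparator's actions are under-sampled in one phase, the weights of its later states may be too small for $H$ further phases. The excess optimism in that one phase offsets all of the later loss.

### 3.2 A polynomial-time guarantee

> **Algorithm 1: Reach-Scaled OPIQ**
>
> Input: $K$ and $\lambda\ge1$. Set $w\equiv0$. Run phases $j=1,2,\dots$ until $\lfloor K/2\rfloor$ rounds have been played.
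>
> 1. Set $Q\equiv0$ and $N\equiv0$, and empty all lists $D(s,a)$. Let $m(s)=\lceil w(s)/4\rceil$.
> 2. Play $n_j=2^{\lceil j/H\rceil-1}$ rounds. In round $k$:
>    - Let $V_k$ be the current $V$. Let $\pi_k$ be greedy for $Q^+$ on admitted states and arbitrary elsewhere.
>    - Play $\pi_k$ twice, giving a *training* episode and a *held-out* episode. In either one, step $t$ is *active* if $V_k(s_1),\dots,V_k(s_t)>0$.
>    - For each active training step $(s,a,r,s')$, increment $N=N(s,a)$ and, with $\eta_N=\frac{H+1}{H+N}$, set
>    $$Q(s,a)\leftarrow(1-\eta_N)Q(s,a)+\eta_N\big(r-5\sigma(s)+V_k(s')\big).$$
>    - For each active held-out step, append $s'$ to $D(s,a)$ if that list has fewer than $m(s)$ entries.
> 3. For admitted $s$, call $(s,a)$ *closed* if $N(s,a)\ge w(s)$, and *open* otherwise. If some closed pair has fewer than $m(s)$ list entries, skip step 4.
> 4. Compute $\hat\mu$ by (3). Wherever $4\lambda\hat\mu(z)\ge8H\iota$, set $w(z)\leftarrow\max\{w(z),4\lambda\hat\mu(z)\}$.

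For a target $z\in\mathcal S_t$, put $\hat u_z(s)=\mathbf 1\{s=z\}$ on $\mathcal S_t$. On earlier layers, put

$$\hat u_z(s)=\max\Big\{0,\ \max_{a:\,(s,a)\text{ closed}}\frac{\sum_{s'\in D(s,a)}\hat u_z(s')-2H\iota}{m(s)}\Big\},\qquad \hat\mu(z)=\hat u_z(s_1).\tag{3}$$

Apart from $s_1$, only states that occur at least twice in the lists can have $\hat\mu(z)>0$. The running time is therefore polynomial in $K$, $H$ and $A$.

**Theorem 1.** *In every MDP, for every comparator $\pi$ and every set $G$ of $W$ states, Algorithm 1 satisfies*

$$\operatorname{Regret}(K,\pi)\le K\operatorname{out}(\pi,G)+O\Big(H^2\iota^2\,\lambda\kappa A+\frac{H^2\iota\,W^2K}{\lambda}\Big).$$

*If $d_G^\pi(s)\ge72H^2\iota W/\lambda$ for every $s\in G$, the same bound holds with $W$ in place of $W^2$.*

Suppose that $\pi$ stays within $G$.

- The choice $\lambda=\sqrt K$ needs no knowledge of $\kappa$ or $W$ and gives $\tilde O(H^2(\kappa A+W^2)\sqrt K)$.
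- Tuning $\lambda$ gives $\tilde O(H^2W\sqrt{\kappa AK})$.
- If $\pi$ visits each state of $G$ with probability at least $d_{\min}$, then $\lambda=\sqrt{WK/(\kappa A)}$ gives $\tilde O(H^2\sqrt{\kappa AWK})$ once $K\ge(72H^2\iota)^2\kappa AW/d_{\min}^2$.

Within a phase, the proof adapts the recursion of Jin et al. (2018). Across phases, it views the comparator as a flow through states with capacities $w(s)/\lambda$. Blocked flow is either pushed one layer deeper in the next phase or earns the large bonus. The details are in Appendix C.

### 3.3 The optimal rate

With unrestricted computation, the agent can charge directly for the number of states that it values. A *plan* is a triple $p=(G,\pi,v)$, where $G$ is finite, $\pi$ assigns an action to each state of $G$, and $v:\mathcal S\to\{0,\frac1K,\dots,1\}$ is zero outside $G$. Let $N_k$ and $\hat T_k$ be the counts and the empirical version of $T$ from all steps before episode $k$. Define

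$$\hat{\mathcal L}_k(p)=\sum_{s\in G}N_k(s,\pi(s))\,\big(v(s)-\hat T_kv(s,\pi(s))\big)_+^2,$$

omitting terms whose count is zero.

> **Algorithm 2**
>
> In episode $k$, consider the plans whose states have each been visited in at least two earlier episodes. Choose one that maximises
> $$v(s_1)-\big(\hat{\mathcal L}_k(p)+5\iota|G|\big)/\lambda.$$
> Follow its actions on $G$, and take a fixed action elsewhere.

**Theorem 2.** *In every MDP, for every $\lambda\ge1$, comparator $\pi$ and set $G$ of $W$ states, Algorithm 2 satisfies*

$$\operatorname{Regret}(K,\pi)\le K\operatorname{out}(\pi,G)+\lambda\kappa A(1+\log K)+\frac{25\iota WK}{\lambda}+3.$$

Tuning $\lambda$ gives $\tilde O(\sqrt{\kappa AWK})$ when $\pi$ stays within $G$. For a general comparator, choosing $G=\{s:d^\pi(s)\ge1/\lambda\}$ gives

$$\operatorname{Regret}(K,\pi)=\tilde O\Big(\lambda\kappa A+K\sum_s\min\{d^\pi(s),1/\lambda\}\Big).$$

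The proof is in Appendix D.

## 4 Related Work

**Tabular domain.** Minimax regret in terms of the number of states is well understood (Azar et al., 2017; Zhang et al., 2024; Zamir et al., 2026). The work closest to our question is the state-free RL of Chen et al. (2024). They also admit states once they appear sufficiently reachable, and they restart a base learner. They treat unadmitted states optimistically, and their bounds contain terms proportional to the number of reachable states, which includes every screen of the television. Autonomous exploration (Lim and Auer, 2012) allows infinite state spaces, but its goal is to learn to navigate among incrementally controllable states. Anselmi et al. (2022) obtain regret independent of the size of the state space for a family of birth-and-death processes.

Several of our ingredients have precedents. The external bonus is due to Rashid et al. (2020), and the learning rate and its analysis to Jin et al. (2018). Bonuses of order $1/N$ appear in Kolter and Ng (2009). Lee and Oh (2025) show that they give minimax regret even though the estimates are only nearly optimistic. In bandits, Lattimore (2015) favours some arms over others by subtracting arm-dependent terms from their indices, and characterises the resulting regret trade-offs. Our tolls play the same role, but they are attached to states and are learned.

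**Large state spaces.** Xie et al. (2023) introduced coverability and the potential argument that we use in Appendix D. Their regret bound requires a Bellman-complete class $\mathcal F$ and grows with $\log|\mathcal F|$. For the class of all tables, this brings back the number of states. The algorithms of Amortila et al. (2024) likewise need realisable function classes. Coverability does not suffice for competing with an arbitrary policy class (Krishnamurthy et al., 2025). We show that it does suffice for the policies that visit few states.

Algorithm 2 follows the global optimism of GOLF (Jin et al., 2021) in the penalised form of MEX (Liu et al., 2023), applied to sparse value functions that need not approximate $Q^*$. Discarding poorly covered trajectories in an analysis is also an established device (e.g., Golowich et al., 2024). Our flow argument is a fractional version that also accounts for regret. The proof of Theorem 4 uses parity to implement moment matching, a standard method in property estimation (Valiant and Valiant, 2011).

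## 5 Lower Bounds

### 5.1 Optimistic algorithms

Call an algorithm *optimistic* if it chooses its first action greedily from estimates $Q_k^+(s_1,\cdot)$ and, in every finite MDP, these are at least $Q^*(s_1,\cdot)$ for all $k\le K$ with probability at least $3/4$. The algorithm may know the state space.

**Theorem 3.** *For every $K$ there is a finite MDP with $H=A=2$ and $\kappa=3$ with the following properties. The optimal first action yields return $3/4$ deterministically, along a path of two states. With probability at least $1/2$, any optimistic algorithm values the other action at $1$ or more in all $K$ episodes. Hence, if its estimate for the optimal action stays below $1$ after $n_0$ tries, its regret is at least $(K-n_0)/8$.*

For UCB-H and OPIQ, $n_0$ is logarithmic in $K$. On the same MDP, Algorithm 1 has regret $\tilde O(\sqrt K)$.

### 5.2 All algorithms

Fix $A\ge2$, $n\ge1$ and a power of two $c\ge2$. Put $L=\lceil\log_2n\rceil+4$ and $H=1+L(1+\log_2c)$. For a given algorithm, let $R(W)$ be its worst regret over finite MDPs with horizon $H$, $A$ actions, coverability at most $6cL$, and an optimal policy that stays within $W$ states.

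**Theorem 4.** *There is an absolute constant $c_0>0$ such that every algorithm satisfies*

$$R(nH)\ \ge\ \frac{c_0K}{L^2}\min\Big\{1,\frac{cAn}{R(H)}\Big\}.$$

Write $\kappa=6cL$ and $W=nH$, and note that $L$ and $H$ are polylogarithmic. Since $R(W)\ge R(H)$, the theorem gives

$$R(W)=\tilde\Omega\big(\min\{K,\sqrt{\kappa AWK}\}\big).$$

It also shows that an algorithm with $R(H)=\tilde O(\lambda\kappa A)$ must have $R(W)=\tilde\Omega(\min\{K,WK/\lambda\})$. Thus Theorem 2 attains the optimal trade-off as $\lambda$ ranges from $\sqrt{K/(\kappa A)}$ to $\sqrt{WK/(\kappa A)}$. No algorithm is minimax optimal for all $W$ at once.

## 6 Conclusions and Future Work

Count-based exploration can be efficient however many states there are. Its cost is governed by coverability and by the number of states a good policy visits. Achieving this requires giving up optimism about states that cannot be reached again.

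Two questions remain. First, our polynomial-time bound exceeds the optimal one by a factor $H^2\sqrt W$ in the worst case, and we do not know whether this gap can be closed. Second, noise that the comparator cannot avoid is counted in $W$. Removing it would require generalisation across states, which we have not analysed.

## A Necessity for Pessimism: Proof of Theorem 3

Action 1 pays $3/4$ and leads to a single state with no reward. Action 2 pays nothing and leads uniformly to one of $2K^2$ screens, where both actions pay a $\operatorname{Bernoulli}(1/2)$ reward. Then $\kappa=3$.

Now draw a second MDP at random. Independently for each screen, let one uniformly chosen action pay $1$ and the other pay $0$. Every such MDP has $Q^*(s_1,2)=1$. In it, an optimistic algorithm therefore has $Q_k^+(s_1,2)\ge1$ for all $k$ with probability at least $3/4$.

The two interactions can be coupled to agree until a screen repeats. A repeat has probability at most $\binom K2/(2K^2)\le1/4$. The same event therefore has probability at least $1/2$ in the original MDP. On this event the algorithm takes action 1 at most $n_0$ times. Each use of action 2 costs $1/4$. ∎

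## B Necessity for the Dependence on $\kappa$ and $W$: Proof of Theorem 4

Write $R=R(H)$ and $b=cA$, and set

$$m=\max\Big\{Lb,\Big\lceil\frac{(400LR/n)^2}{b}\Big\rceil\Big\},\qquad \Delta=\sqrt{\frac b{32m}}\le\frac14,\qquad\gamma=\frac\Delta{2L},\qquad \tau=\Big\lfloor\frac{nm}8\Big\rfloor.$$

Using $\tau\ge nm/16$, and considering the two cases in the definition of $m$, we get

$$\gamma\tau>2R,\qquad\gamma\ge\frac1{6400L^2}\min\Big\{1,\frac{bn}R\Big\}.\tag{4}$$

**The MDPs.** At $s_1$, one action is *risky* and the others are *safe*. A safe action pays $\frac12+\Delta-\gamma$ and leads along a single chain with no further reward. The risky action draws a context $x\in[n]$ uniformly and begins $L$ stages.

In each stage the agent descends a binary tree with $c$ leaves, where action 1 goes left and all other actions go right. It then takes an action at the leaf. This selects one of $b$ *arms*. Arms in the left half of the tree have sign $+1$, and the others have sign $-1$.

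Stage $i$ of context $x$ has a special arm $\alpha_{x,i}$. The stage pays $1/L$ times a Bernoulli variable, whose mean is $\frac12+\Delta$ for the special arm and $\frac12$ otherwise. The last reward is forfeited if the signs of the $L$ selected arms have product $-1$.

A state records the context, the stage, the product of earlier signs and the tree node. Each such state has $\mu\le1/n$, so $\kappa\le H+4cL\le6cL$.

An instance is *even* if $\prod_i\operatorname{sgn}\alpha_{x,i}=+1$ for every $x$, and *odd* if this product is $-1$ for every $x$.

- In an odd instance, the risky action is worth $\frac12+\Delta-2\gamma$. The safe policy is optimal and visits $H$ states.
- In an even instance, the risky action is worth $\frac12+\Delta$. An optimal policy visits at most $nH$ states.

In both cases a wrong first action costs at least $\gamma$. Let $\mathbb P_{\rm e}$ and $\mathbb P_{\rm o}$ be the laws of the interaction under a uniformly random even or odd instance. We also reveal forfeited Bernoulli variables, which the algorithm may ignore.

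**One stage.** Consider one $b$-armed bandit with a uniformly random special arm, pulled adaptively at most $m$ times. Let $\chi$ be the final posterior mean of that arm's sign. Let $P_\alpha$ be the law of the transcript when $\alpha$ is special, and $P_0$ its law when no arm is special.

The signs sum to zero, and $\operatorname{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. The inequalities of Pinsker and Jensen therefore give

$$\mathbb E|\chi|=\Big\|\frac1b\sum_\alpha\operatorname{sgn}(\alpha)(P_\alpha-P_0)\Big\|_1\le\sqrt{\frac2b\sum_\alpha\operatorname{KL}(P_0\|P_\alpha)}\le\sqrt{\frac{8m\Delta^2}b}=\frac12.$$

**One context.** Take $L$ such bandits with independent special arms, each pulled at most $m$ times, in any adaptive order. The posterior remains a product distribution.

For a history $y$ of one bandit, let $F(y)$ be the largest conditional expectation of the final $|\chi|$ attainable with the remaining pulls. Then $F$ is at least the current $|\chi|$, its initial value is at most $1/2$, and a pull cannot increase it in expectation. The product of the $L$ values of $F$ is thus a supermartingale, and $\mathbb E\prod_i|\chi_i|\le2^{-L}$.

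Conditioning on the product of the signs being $\pm1$ multiplies the transcript density by $1\pm\prod_i\chi_i$. The two conditional laws are therefore within $2^{-L}$ in total variation.

**All contexts.** Stop the interaction when some context is drawn for the $(m+1)$th time. Changing the parity of one context at a time shows that the stopped versions of $\mathbb P_{\rm e}$ and $\mathbb P_{\rm o}$ are within $n2^{-L}\le1/16$. The probability of stopping within the first $\tau$ risky episodes is at most $n(e/8)^m\le1/16$.

Let $E$ be the event that at least $\tau'=\min\{\tau,\lceil K/2\rceil\}$ episodes are risky. We have shown that $\mathbb P_{\rm e}(E)\le\mathbb P_{\rm o}(E)+1/8$.

If $\mathbb P_{\rm o}(E)\ge1/2$, then $R\ge\gamma\tau'/2$. By (4) this forces $\tau'=\lceil K/2\rceil$, so $R(nH)\ge R\ge\gamma K/4$. Otherwise $\mathbb P_{\rm e}(E^c)\ge3/8$, so $R(nH)\ge3\gamma K/16$. In both cases the theorem follows from (4). ∎

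## C Proof of Theorem 1

In this appendix and the next we assume $\kappa\le K$ and $\lambda\le K$, since otherwise the bounds are trivial. In particular $H\le K$.

**Lemma 1.** *The set $\mathcal S_\star=\{s:\mu(s)\ge K^{-4}\}$ has at most $K^5$ elements. With probability at least $1-1/(2K)$, no state outside it is visited in two episodes.*

*Proof.* The size bound follows from $\kappa\le K$. Given the past, an episode visits $s$ with probability at most $\mu(s)$. The failure probability is therefore at most $\binom K2\sum_{s\notin\mathcal S_\star}\mu(s)^2\le\kappa/(2K^2)$. ∎

**Lemma 2** (Jin et al., 2018, Lemma 4.1 and the identities preceding it). *Let $\eta_N^i=\eta_i\prod_{l=i+1}^N(1-\eta_l)$. For all $N,i\ge1$,*

$$\sum_{l=1}^N\eta_N^l=1,\qquad\sum_{l=1}^N(\eta_N^l)^2\le\frac{2H}N,\qquad\sum_{l\ge i}\eta_l^i=1+\frac1H.$$

### C.1 The values within a phase

Fix a phase and condition on everything before it. This fixes $w$ and the admitted states, of which there are at most $KH\le K^2$. A subscript $k$ denotes the start of round $k$.

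For a set $O$ of pairs at admitted states, define the following *toll problem*. The player may stop at any time, and must stop at an unadmitted state. Acting at $s$ costs $6\sigma(s)$. A pair in $O$ pays $B-1$ and ends the game, and other pairs behave as in the MDP. The optimal value $U_O$ is zero at unadmitted states, and elsewhere

$$U_O(s)=\max\Big\{0,\ \max_a\big[(B-1)\mathbf 1_O(s,a)+TU_O(s,a)\mathbf 1_{O^c}(s,a)\big]-6\sigma(s)\Big\}.$$

Returns are at most $1$, so $0\le U_O\le B$. Write $U=U_\emptyset$, which takes values in $[0,1]$.

Let $k_i$ be the round of the $i$th active training visit to $(s,a)$, and let $(r_i,s_i')$ be its outcome. After $N\ge1$ such visits,

$$Q^+(s,a)=\sum_{i=1}^N\eta_N^i\big(r_i+V_{k_i}(s_i')\big)-5\sigma(s)+\frac{2Bw(s)}{N+1}.\tag{5}$$

Put $\xi_N=Bw(s)/(N+1)+\sigma(s)$, and consider the inequalities

$$\sum_i\eta_N^i\big[r_i+V_{k_i}(s_i')-TV_{k_i}(s,a)\big]\ge-\xi_N,\qquad\sum_i\eta_N^i\big[r_i+U(s_i')-TU(s,a)\big]\le\xi_N.\tag{6}$$

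Each bracket is a martingale difference with conditional range at most $B+1$. We set it to zero if the visit never occurs. By the AM–GM inequality and $(B+1)^2\le2B^2$,

$$(B+1)\sqrt{\frac{H\iota}N}\le\frac{Bw(s)}{2N}+\frac{(B+1)^2H\iota}{2Bw(s)}\le\xi_N.$$

By Azuma–Hoeffding and Lemma 2, each inequality in (6) fails with probability at most $e^{-\iota}$. Over all phases, pairs and values of $N$, the failure probability is at most $2K^4Ae^{-\iota}$.

Let $I_k$ indicate that $w\le8\lambda\mu$ in this phase and that (6) has held for all counts reached before round $k$. It is determined at the start of round $k$ and is nonincreasing within the phase.

**Lemma 3.** *If $I_k=1$ and every $(s,a)\in O$ has $N_k(s,a)<w(s)$, then $V_k\ge U_O$. In particular, $V_k\ge U$.*

*Proof.* We use backward induction on the layer, simultaneously for all rounds of the phase up to $k$. Both sides vanish at unadmitted states. For a pair at an admitted state there are three cases.

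- If $N=0$, then $Q^+=2Bw(s)\ge B$.
- If $N\ge1$ and $(s,a)\in O$, then $N+1\le2w(s)$, so (5) gives $Q^+\ge B-5\sigma(s)$.
- If $N\ge1$ and $(s,a)\notin O$, then (5), (6) and the induction hypothesis give $Q^+\ge TU_O(s,a)-6\sigma(s)$.

Maximising over $a$ and clipping to $[0,B]$ proves the claim, because $U_O\le B$. ∎

**Lemma 4.** *Summing over the rounds of one phase,*

$$\mathbb E\sum_kI_k\big(V_k(s_1)-V^{\pi_k}\big)\le72B\lambda\kappa A(1+\log K).$$

*Proof.* In the toll problem with $O=\emptyset$, let $U^k\le U$ be the value of following $\pi_k$ and stopping at the first state where $V_k=0$. Let $s_t^k$ be the states of the training episode. Let $X_t^k$ indicate that $I_k=1$ and that step $t$ of this episode is active. Define

$$\delta_t^k=X_t^k\,(V_k-U^k)(s_t^k),\qquad\phi_t^k=X_t^k\,(V_k-U)(s_t^k),$$

with both equal to zero at $t=H+1$. Lemma 3 gives $0\le\phi_t^k\le\delta_t^k$.

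If $I_k=1$ and $V_k(s)=0$, then $U(s)=U^k(s)=0$. So when $X_t^k=1$, the factor $X_{t+1}^k$ may be dropped from $\delta_{t+1}^k$ and $\phi_{t+1}^k$. For the same reason, $\delta_1^k=I_k(V_k-U^k)(s_1)$.

Suppose $X_t^k=1$. Let $(s,a)$ be the pair played and $N=N_k(s,a)$. By (5) and (6),

$$V_k(s)\le Q_k^+(s,a)\le TU(s,a)+\sum_{i=1}^N\eta_N^i\phi_{t+1}^{k_i}-4\sigma(s)+\frac{3Bw(s)}{N+1}.$$

This also holds for $N=0$, because $w(s)\ge8H\iota$ implies $4\sigma(s)\le Bw(s)$. Subtracting $U^k(s)=TU^k(s,a)-6\sigma(s)$ gives

$$\delta_t^k\le\sum_{i=1}^N\eta_N^i\phi_{t+1}^{k_i}+P(U-U^k)(s,a)+\beta_t^k,\qquad\beta_t^k:=X_t^k\Big(2\sigma(s)+\frac{3Bw(s)}{N+1}\Big).$$

The middle term is the conditional expectation of $\delta_{t+1}^k-\phi_{t+1}^k$. By Lemma 2, the first term sums over $k$ to at most $(1+\frac1H)\sum_k\phi_{t+1}^k$. Using $\phi\le\delta$, we obtain

$$\mathbb E\sum_k\delta_t^k\le\Big(1+\frac1H\Big)\mathbb E\sum_k\delta_{t+1}^k+\mathbb E\sum_k\beta_t^k.$$

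Hence $\mathbb E\sum_k\delta_1^k\le e\,\mathbb E\sum_{k,t}\beta_t^k$.

Rewards are nonnegative, so $U^k(s_1)$ is at most $V^{\pi_k}$ minus the expected toll. Therefore

$$\mathbb E\sum_kI_k\big(V_k(s_1)-V^{\pi_k}\big)\le\mathbb E\sum_{k,t}\big(e\beta_t^k-6X_t^k\sigma(s_t^k)\big).$$

Since $2e<6$, the terms in $\sigma$ contribute at most zero. The remaining terms are at most $9BA(1+\log K)\sum_sw(s)$. They vanish unless $w\le8\lambda\mu$, in which case $\sum_sw(s)\le8\lambda\kappa$. ∎

### C.2 The reach estimates

Given a comparator $\pi$ and a function $q:\mathcal S\to[0,1]$, consider the process that at each state $s$ follows $\pi$ with probability $q(s)$ and otherwise stops. Let $g^q(s)$ be the probability that it arrives at $s$.

**Lemma 5.** *With probability at least $1-1/(2K)-3K^8Ae^{-\iota}$, the following hold at the end of every completed phase.*

*(a) Step 4 is executed, and $\hat\mu\le2\mu$.*

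*(b) For all $\pi$ and $q$ such that $(s,\pi(s))$ is closed whenever $q(s)>0$, and all $z\in\mathcal S_\star$,*

$$\hat\mu(z)\ge\frac{g^q(z)}2-16H\iota\sum_{s:\,q(s)>0}\frac{q(s)g^q(s)}{w(s)}.$$

*Proof.* Let $N'(s,a)$ count the active held-out visits to a pair. In each round, the increments of $N$ and $N'$ are conditionally independent Bernoulli variables with the same mean. Since $e^{1/2}+e^{-3/2}<2$, the process $\exp((N-3N')/2)$ is a supermartingale. So $N-3N'\le2\iota$ at the end of the phase, except with probability $e^{-\iota}$. A closed pair has $N\ge w(s)\ge8\iota$, and hence $N'\ge w(s)/4$. Its list is therefore full. Over all phases and pairs, this fails with probability at most $K^3Ae^{-\iota}$.

The training episodes of a phase do not depend on its held-out episodes. Condition on the training episodes and on all earlier phases, which fixes the closed pairs. Generate the held-out transitions from independent i.i.d. sequences of successors, one sequence per pair. Define $\hat u_z$ by (3), using the first $m(s)$ entries of each sequence. This agrees with the algorithm whenever the lists of closed pairs are full.

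On layer $t+1$, the function $\hat u_z\in[0,1]$ is independent of the sequences of layer $t$. For i.i.d. $Y_1,\dots,Y_m\in[0,1]$ with mean $y$ and for $\theta\in(0,1]$, we have $\mathbb Ee^{\pm\theta Y_i}\le e^{(\pm\theta+\theta^2)y}$. It follows that

$$\Big|\frac1m\sum_iY_i-y\Big|\le\theta y+\frac\iota{\theta m}$$

except with probability $2e^{-\iota}$. Apply this with $\theta=1/(2H)$ to every phase, every $z\in\mathcal S_\star$ and every closed pair in a layer before that of $z$. The total failure probability is at most $2K^8Ae^{-\iota}$. Outside this event, (3) gives

$$q(s)\Big[(1-\theta)P\hat u_z(s,\pi(s))-\frac{4H\iota}{m(s)}\Big]\le\hat u_z(s)\le(1+\theta)\max_aP\hat u_z(s,a),$$

where the left side is read as zero if $q(s)=0$.

Unroll both inequalities from $s_1$, using $(1+\theta)^H\le2$, $(1-\theta)^H\ge1/2$ and $m(s)\ge w(s)/4$. This proves (b), and proves (a) on $\mathcal S_\star$. On the event of Lemma 1, any other state occurs at most once in the lists, so its estimate is zero. ∎

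Let $\mathcal E$ be the event that (6) and the conclusions of Lemma 5 always hold. By the choice of $\iota$, $\Pr(\mathcal E)\ge1-1/K$. On $\mathcal E$ we always have $w\le8\lambda\mu$, so every $I_k$ equals $1$.

### C.3 The comparator as a flow

**Lemma 6.** *Suppose that $|G|\le W$ and that $d_G^\pi(s)\ge72H^2\iota W/\lambda$ for all $s\in G$. On $\mathcal E$, summing over the rounds of all phases,*

$$\sum_k\big(V^\pi-V_k(s_1)\big)\le H+\frac K2\Big(\operatorname{out}(\pi,G)+\frac{48H^2\iota W}\lambda\Big).$$

*Proof.* If $s_1\notin G$, then $\operatorname{out}(\pi,G)=1$ and the claim is immediate. Assume $s_1\in G$. Since $\lambda\le K$, we have $G\subseteq\mathcal S_\star$.

*The flow.* Add a dummy state $\bot_t$ to each layer, and let $\bar G_t=(G\cap\mathcal S_t)\cup\{\bot_t\}$. Let $\bar P$ be the chain that follows $\pi$ until it leaves $G$, and stays in the dummy states from then on. Its law $d$ is a probability distribution on each $\bar G_t$ and equals $d_G^\pi$ on $G$.

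Let $w_j$ be the weights in phase $j$. Give $s\in G$ the capacity $c_j(s)=w_j(s)/\lambda$, and give dummy states infinite capacity. Define the inflow $g_j$ and the outflow $f_j$ by

$$g_j(s_1)=1,\qquad f_j(s)=\min\{g_j(s),c_j(s)\},\qquad g_j(s')=\sum_sf_j(s)\bar P(s'\mid s).$$

Then $f_j\le g_j\le d$. Weights never decrease, so $g_{j+1}\ge g_j$. The mass blocked in the first $t$ layers is

$$\ell_t^j=1-\sum_{s\in\bar G_t}f_j(s),\qquad\ell_0^j=0.$$

Let $O_j$ be the set of pairs that are open when phase $j$ ends. Consider a walker that moves according to $\bar P$. On arriving at $s\in G$, it *proceeds* with probability $f_j(s)/g_j(s)$, with $0/0=0$, and is otherwise *blocked*. If it proceeds and $(s,\pi(s))\in O_j$, it *halts*. Let $\rho_j$ be the probability of halting, and let $\tilde g_j\le g_j$ be the walker's arrival probabilities. Then

$$\Pr(\text{proceeds at }s)\le\frac{w_j(s)}\lambda\quad(s\in G),\qquad\sum_{s\in\bar G_t}\tilde g_j(s)\ge1-\ell_{t-1}^j-\rho_j.\tag{7}$$

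*Halting raises the current value.* The walker defines a strategy for the toll problem with $O=O_j$, which stops when blocked or on leaving $G$. By (7), its expected toll is at most $6BH\iota W/\lambda$. It collects the whole return of $\pi$ unless it leaves $G$, is blocked or halts. If it halts, it collects at least $B-1$. By Lemma 3, every round $k$ of phase $j$ therefore satisfies

$$V^\pi-V_k(s_1)\le\operatorname{out}(\pi,G)+\frac{48H^2\iota W}\lambda+\ell_H^j-(B-2)\rho_j.\tag{8}$$

*Flow that does not halt raises the next capacities.* Suppose phase $j$ is not the last. Apply Lemma 5(b), taking $q(s)$ to be the conditional probability that the walker proceeds at $s$ without halting, and $q=0$ outside $G$. By (7), each $z\in G$ has

$$\hat\mu(z)\ge\frac{\tilde g_j(z)}2-\frac{16H\iota W}\lambda.$$

Step 4 ensures $w_{j+1}(z)\ge4\lambda\hat\mu(z)-8H\iota$. By the assumption on $d$,

$$c_{j+1}(z)\ge2\tilde g_j(z)-\frac{72H\iota W}\lambda\ge\tilde g_j(z)-\frac{d(z)-\tilde g_j(z)}H.$$

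The last expression is at most $\tilde g_j(z)\le g_{j+1}(z)$, so it is also a lower bound on $f_{j+1}(z)$. The same lower bound holds at dummy states. Thus $d-f_{j+1}\le(1+\frac1H)(d-\tilde g_j)$. Summing over $\bar G_t$ and using (7) gives

$$\ell_t^{j+1}\le\Big(1+\frac1H\Big)\big(\ell_{t-1}^j+\rho_j\big).\tag{9}$$

*The two effects cancel.* Iterating (9) down to $t=0$ gives $\ell_H^j\le e\sum_{i=1}^H\rho_{j-i}$ for $j>H$. Let $n_j$ denote the actual length of phase $j$, since the last phase may be cut short. The first $H$ phases have one round each, and $n_{j+i}\le2n_j$ whenever $i\le H$ and phase $j+i$ exists. Therefore

$$\sum_jn_j\ell_H^j\le H+2eH\sum_jn_j\rho_j\le H+(B-2)\sum_jn_j\rho_j.$$

Summing (8) over all rounds proves the lemma. ∎

### C.4 Completing the proof

Suppose first that $G$ satisfies the assumption of Lemma 6. In every round,

$$V^\pi-V^{\pi_k}\le\Big[I_k\big(V^\pi-V_k(s_1)\big)+1-I_k\Big]+I_k\big(V_k(s_1)-V^{\pi_k}\big).$$

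On $\mathcal E$, Lemma 6 bounds the sum of the square brackets. Each bracket is at most $1$, so the complement of $\mathcal E$ contributes at most $1$ in expectation. Lemma 4 bounds the last term in each of the at most $H(1+\log_2K)$ phases. Each round consists of two episodes, and at most one episode is left over. Hence

$$\operatorname{Regret}(K,\pi)\le K\operatorname{out}(\pi,G)+\frac{48H^2\iota WK}\lambda+O(H^2\iota^2\lambda\kappa A).$$

This is the second claim of the theorem.

For a general $G$, process the layers in increasing order. Delete a state if the probability that $\pi$ reaches it through retained states is below $72H^2\iota W/\lambda$. The retained set $G'$ satisfies the assumption of Lemma 6. A trajectory that leaves $G'$ first does so either at a state outside $G$ or at a deleted state. Therefore

$$\operatorname{out}(\pi,G')\le\operatorname{out}(\pi,G)+\frac{72H^2\iota W^2}\lambda.$$

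Applying the preceding regret bound to $G'$ proves the first claim. ∎

## D Proof of Theorem 2

For a plan $p=(G,\pi,v)$, abbreviate $N_k(s,\pi(s))$ to $N_k(s)$, and do the same for $Tv$ and $\hat T_kv$.

**Lemma 7.** *With probability at least $1-1/(2K)$, for all $k$ and all plans with $G\subseteq\mathcal S_\star$,*

$$\sum_{s\in G}N_k(s)\big(\hat T_kv(s)-Tv(s)\big)^2\le4\iota|G|.$$

*Proof.* Draw in advance an independent i.i.d. sequence of outcomes for each pair. Fix a plan with $|G|=m\ge1$ and deterministic counts $n_s\le K$. Let $Z_s$ be $\sqrt{n_s}$ times the error of the empirical backup from the first $n_s$ outcomes, with $Z_s=0$ if $n_s=0$.

The $Z_s$ are independent. They are $1$-sub-Gaussian, because $r+v(s')\in[0,2]$. So $\mathbb Ee^{Z_s^2/4}\le\sqrt2$, and

$$\Pr\Big(\sum_sZ_s^2>4\iota m\Big)\le(\sqrt2e^{-\iota})^m.$$

There are at most $(K^5A(K+1)^2)^m$ choices of plan and counts. A union bound over these and over $m\ge1$ proves the lemma. ∎

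Work on the events of Lemmas 1 and 7, which hold together with probability at least $1-1/K$. Every plan considered by Algorithm 2 then has its states in $\mathcal S_\star$. Fix $k\ge3$, and fix the comparator $\pi$ and the set $G$ of the theorem. We may assume $s_1\in G$.

**The comparator supplies a good plan.** Let $G_0=G\cap\mathcal S_\star$. Let $v$ be the expected reward that $\pi$ collects before leaving $G_0$, rounded down to a multiple of $1/K$. Then

$$v-Tv\le\frac1K\ \text{ on }G_0,\qquad v(s_1)\ge V^\pi-\operatorname{out}(\pi,G)-\frac W{K^4}-\frac1K.$$

Remove from $G_0$ the states visited fewer than twice, and set their values to zero. This gives an eligible plan $p'$ with values $v'$, and $v'(s_1)=v(s_1)$.

Let $y_s\le N_k(s)$ count the observed transitions from $(s,\pi(s))$ into removed states. Each removed state was seen at most once, so $\sum_sy_s^2/N_k(s)\le\sum_sy_s\le W$. At a retained state with $N_k(s)>0$,

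$$\big(v'(s)-\hat T_kv'(s)\big)_+\le\frac1K+\big|\hat T_kv(s)-Tv(s)\big|+\frac{y_s}{N_k(s)}.$$

Lemma 7, applied to $(G_0,\pi,v)$, gives $\hat{\mathcal L}_k(p')\le3(W+4\iota W+W)\le18\iota W$. Since $\lambda\le K$, the maximal objective value $J_k$ in episode $k$ satisfies

$$J_k\ge V^\pi-\operatorname{out}(\pi,G)-\frac{25\iota W}\lambda.\tag{10}$$

**The chosen plan nearly earns its objective value.** Let $p_k=(G_k,\pi_k,v_k)$ be the chosen plan, and put $e_k=(v_k-Tv_k)_+\le1$. By Lemma 7,

$$\sum_{s\in G_k}(N_k(s)+1)e_k(s)^2\le2\hat{\mathcal L}_k(p_k)+(8\iota+1)|G_k|\le2\big(\hat{\mathcal L}_k(p_k)+5\iota|G_k|\big).$$

Outside $G_k$ we have $v_k=0\le Tv_k$. Telescoping along a trajectory and applying the AM–GM inequality gives

$$v_k(s_1)-V^{\pi_k}\le\sum_{s\in G_k}d^{\pi_k}(s)e_k(s)\le\frac{\hat{\mathcal L}_k(p_k)+5\iota|G_k|}\lambda+\frac\lambda2\sum_s\frac{d^{\pi_k}(s)^2}{N_k(s)+1}.$$

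Since $d^{\pi_k}\le\mu$, it follows that

$$J_k-V^{\pi_k}\le\frac\lambda2\sum_s\frac{\mu(s)\,d^{\pi_k}(s)}{N_k(s,\pi_k(s))+1}.\tag{11}$$

**Summing over episodes.** The right side of (11) is nonnegative, so we may bound its expectation without restricting to the good event:

$$\mathbb E\sum_k\sum_s\frac{\mu(s)\,d^{\pi_k}(s)}{N_k(s,\pi_k(s))+1}=\sum_{s,a}\mu(s)\,\mathbb E\sum_k\frac{\mathbf 1\{\text{episode }k\text{ plays }(s,a)\}}{N_k(s,a)+1}\le\kappa A(1+\log K).$$

Combine (10) and (11) and sum over $k\ge3$. The first two episodes and the failure event add at most $3$. ∎
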